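# Flat but Not Closed: Tight Bounds for the Safety Closure of Flat PCTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure of a property is the strongest safety property that it implies. Katoen, Song and Zhang computed it for conjunction-free formulas of flat PCTL (no nesting, no strict bounds), where it is again a flat formula of linear size. This paper settles what happens when conjunction is allowed. The closure of a conjunction of four reachability bounds is shown to be inexpressible in PCTL\*, even with fixed points. The closure of any flat formula with $n$ probability bounds is expressible by linear inequalities between probabilities, for which we prove matching worst-case upper and lower bounds. With or without nesting, the inequalities need $\Theta(n)$ terms, and integer coefficients need total weight $n^{(1/2+o(1))n}$. Without nesting, $2^{\Theta(n^2)}$ inequalities are needed. Deciding whether two flat formulas have the same finite counterexamples is coNEXPTIME-complete, although their equivalence is in coNP. Deciding whether a finite acyclic Markov chain has a finite counterexample to a flat formula is $\mathrm{coNP}^{\mathrm{PP}}$-complete.

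## 1 Introduction

Every property has a strongest safety consequence, its *closure*. In the topological account of Alpern and Schneider [2], the closure consists of the behaviours that no finite observation can tell apart from a correct one. It supplies the safety half of the decomposition into safety and liveness. Manolios and Trefler [14] carried this account over to branching time. For LTL, the closure of a formula can always be written in the logic itself [18].

The closure matters in verification because it separates the violations that have a finite counterexample from those that do not. Any weaker safety property overlooks some violation that is beyond repair after finitely many steps. Two specifications have the same closure exactly when the same finite observations refute them.

Katoen, Song and Zhang [12] developed this theory for Markov chains and the logic PCTL [10], and related it to probabilistic counterexamples [9]. For *flat* PCTL they give rules that compute the closure of a single probability bound and of a disjunction. They observe that closure does not commute with conjunction, and give no rule for that case. Their decomposition algorithm closes each conjunct separately. The accompanying text nevertheless states that the closure of every flat formula is flat and of linear size [12, Sect. 5]. Conjunctions are an important case, since they are the queries of multi-objective verification [5].

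We show that the statement fails for conjunctions, and determine by how much. The contributions are:

- An exact description of the closure of every flat formula by linear inequalities between probabilities.
- A conjunction of four reachability bounds whose closure is not expressible in PCTL\* with fixed points. It has no strongest safe consequence in PCTL or PCTL\*, so no decomposition algorithm for these logics can always return a best safety part.
- Tight bounds for formulas with $n$ probability bounds: $\Theta(n)$ terms per inequality, integer weight $n^{(1/2+o(1))n}$, and, for unnested descriptions, $2^{\Theta(n^2)}$ inequalities. The lower bounds use only conjunction, reachability and the thresholds $\frac12$ and $1$.
- The exact complexity of comparing the closures of flat formulas, and of deciding whether an acyclic chain has a finite counterexample to a flat formula.

Later work has concentrated on nested formulas. PCTL satisfiability, and hence emptiness of the closure, is highly undecidable [4], and synthesis for the safe fragment is studied in [16]. We know of no earlier treatment of the closure of flat conjunctions.

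Several of our tools are borrowed. Describing achievable probability vectors by weighted sums is standard in multi-objective verification [5,7], and the separation argument in Theorem 1 is a finite case of one used by Strassen [19]. The magnitudes $n^{n/2}$ and $2^{\Theta(n^2)}$ are familiar from threshold functions [11,15], and our sharp exponent rests on a theorem of Alon and Vũ [1]. The coNP bound follows Fagin, Halpern and Megiddo [6]. A similar jump from coNP to coNEXPTIME is known for conservative extensions in the modal logic S5 [8].

*Organisation of the paper.* Section 2 fixes the notation. Section 3 computes the closure and derives the upper bounds, which Section 4 matches. Section 5 treats the decision problems, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

Vectors are compared coordinatewise. We write $\mathbf 1$ for the all-ones vector, $\varepsilon_j$ for the $j$-th unit vector, and $\operatorname{conv}$ for convex hull.

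### 2.1 Probabilistic Trees and Closure

Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. A *probabilistic tree* (PT) is a countably branching rooted tree without leaves. Each node has a label in $\Sigma$ and a distribution that gives each of its children positive probability. A PT $T$ thus generates a random word $w\in\Sigma^\omega$. We write $\Pr$ and $\mathbb E$ for probability and expectation, and $w_{\le k}$ for the first $k+1$ letters of $w$. A Markov chain (MC) is identified with its unfolding. A *property* is a set of PTs.

Let $T|k$ be $T$ cut off at depth $k$, the root having depth $0$. A PT $T'$ *extends* $T|k$ if $T'|k=T|k$. We call $T|k$ a *finite counterexample* to $P$ if no member of $P$ extends it. The *closure* of $P$ is
$$\mathit{cls}(P)=\{T \mid \text{no } T|k \text{ is a finite counterexample to } P\},$$
and $P$ is *safe* if $P=\mathit{cls}(P)$. This agrees with [12], since every finite-depth prefix of $T$ is a prefix of some $T|k$. The operator $\mathit{cls}$ is monotone and idempotent, and distributes over finite unions [12].

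### 2.2 Flat PCTL

A *flat path formula* has the form $\mathsf X\alpha$, $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf W\,\beta$, with $\alpha,\beta$ propositional and the usual semantics. We abbreviate $\mathit{true}\,\mathsf U\,\beta$ by $\Diamond\beta$. An *atom* $[\varphi]_{\ge q}$ or $[\varphi]_{\le q}$ bounds the probability of a flat path formula $\varphi$. A *flat formula* is built from atoms by $\wedge$ and $\vee$. In decision problems, thresholds and transition probabilities are rationals written in binary.

Flat path formulas are closed under negation. For instance, $\neg(\alpha\,\mathsf U\,\beta)\equiv\neg\beta\,\mathsf W\,(\neg\alpha\wedge\neg\beta)$. Hence every atom can be written as a lower bound.

### 2.3 Linear Formulas

We measure closures in a deliberately generous logic.

**Definition 1 (Linear formula).** *Linear formulas* are built from propositions and variables by Boolean connectives, least and greatest fixed points of positively occurring variables, and *inequalities*
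$$c_1\Pr(\psi_1)+\dots+c_t\Pr(\psi_t)\bowtie q .$$
Here $c_j,q\in\mathbb R$ and ${\bowtie}\in\{<,\le,\ge,>\}$. Each $\psi_j$ is an arbitrary Borel condition on the sequence of truth values that finitely many linear formulas take along a path. The inequality has $t$ *terms*. If the $c_j$ are integers, its *weight* is $\sum_j|c_j|$.

A linear formula is *unnested* if it is a Boolean combination of propositions and of inequalities whose $\psi_j$ refer only to propositions.

Formulas and variables denote sets of states, and truth is invariant under unfolding. Inequalities of weight $1$ already cover PCTL, PCTL\*, and the extension of PCTL by fixed points over state formulas [3].

## 3 The Closure of a Conjunction

**Example 1 (Three budgets).** Let
$$\Phi_0=[\Diamond(a\vee b\vee c)]_{\ge1}\wedge[\Diamond a]_{\le 1/2}\wedge[\Diamond b]_{\le 1/2}\wedge[\Diamond c]_{\le 1/2}.$$
Closing each conjunct separately leaves just the three upper bounds. To find the true closure, let $N_k$ count how many of $a,b,c$ occur in $w_{\le k}$, and let $N=\lim_k N_k$.

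Suppose that $T|k$ respects the three upper bounds. Their unused budgets add up to $\frac32-\mathbb E N_k$. An extension satisfying $\Phi_0$ must spend at least $\Pr(N_k=0)$ of this amount. That much also suffices, as the paths with $N_k=0$ can be split among $a,b,c$ in any proportion. So $T|k$ extends to a model iff $\mathbb E\max(N_k,1)\le\frac32$. Letting $k$ grow, $\mathit{cls}(\Phi_0)$ is the conjunction of the three upper bounds with
$$\Pr(N\ge2)+\Pr(N=3)\le\tfrac12. \tag{1}$$

In general, the closure depends on which combinations of truth values each path can still attain.

**Definition 2 (Outcomes).** Fix Borel sets $\varphi_1,\dots,\varphi_n\subseteq\Sigma^\omega$. The *outcome* $o(w)\in\{0,1\}^n$ of $w\in\Sigma^\omega$ records which $\varphi_i$ contain $w$. For a finite word $u$ and an infinite word $w$, put
$$O(u)=\{o(uw')\mid w'\in\Sigma^\omega\},\qquad O(w)=\bigcap_k O(w_{\le k}).$$
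For $\lambda\in\mathbb R^n$ and a finite or infinite word $v$, let $h_\lambda(v)=\max\{\lambda\cdot o\mid o\in O(v)\}$.

The sets $O(w_{\le k})$ are finite, non-empty and decreasing, so they eventually equal $O(w)$.

Let $\Lambda_n$ be the set of vectors in $\mathbb N^n$ that have greatest common divisor $1$ and span the kernel of some matrix with entries in $\{-1,0,1\}$.

**Theorem 1.** *Let $\Phi=\bigwedge_{i=1}^n[\varphi_i]_{\ge q_i}$, where the $\varphi_i$ are Borel. Then $T\in\mathit{cls}(\Phi)$ iff $\mathbb E\,h_\lambda(w)\ge\lambda\cdot q$ for all $\lambda\in\Lambda_n$.*

The event $h_\lambda\ge t$ is the linear-time closure of $\{w\mid\lambda\cdot o(w)\ge t\}$. Thus $\mathbb E\,h_\lambda=\sum_{t\ge1}\Pr(h_\lambda\ge t)$ is a sum of probabilities of classical safety properties.

For flat path formulas these events are simple. The *deciding position* of $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf W\,\beta$ in $w$ is the first position at which $\alpha\wedge\neg\beta$ is false. The formula is *met* if $\beta$ holds there, *failed* if it does not, and *open* if there is no such position. The formula $\mathsf X\alpha$ is met or failed at position $1$. The *type* of $w$ lists the statuses of $\varphi_1,\dots,\varphi_n$. A word is *short* if it consists of at most $n+2$ letters, the last of which is repeated forever.

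**Lemma 1.** *Let $\varphi_1,\dots,\varphi_n$ be flat path formulas.*

1. *The words of a given type are defined by a Boolean combination of flat path formulas.*
2. *Both $o(w)$ and $O(w)$ depend only on the type of $w$. Moreover, $O(w)=O(u)$ for every prefix $u$ of $w$ that contains all its deciding positions.*
3. *Every word has the same type and first letter as some short word.*

**Theorem 2.** *The closure of a flat formula with $n$ atoms is defined by an unnested linear formula with at most $3^{n^2}$ inequalities. Each inequality has at most $n$ terms, non-negative integer coefficients, and weight at most $n^{(n+1)/2}$. Its path conditions are Boolean combinations of flat path formulas.*

## 4 Lower Bounds

### 4.1 Fans and Walls

All three bounds of Theorem 2 are needed already on chains that make a single random choice.

**Definition 3 (Fan).** A *family of fans* is given by a finite set $Z$, a multiplicity $g\in\{1,2\}$, and $g$ labelled absorbing states for each $z\in Z$. For a distribution $\mu$ on $Z$, the *fan* $F_\mu$ has an initial state labelled $\varnothing$, which moves to each state of $z$ with probability $\mu(z)/g$. The fan is *rational* if $\mu$ is.

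**Definition 4 (Wall).** A non-constant function $h:Z\to\mathbb R$ is a *wall* of a property $P$ if there is a distribution $\mu^*$ of full support such that, for all distributions $\mu$ sufficiently close to $\mu^*$,
$$F_\mu\in P\iff h\cdot\mu\le h\cdot\mu^*.$$

Neither nesting nor fixed points can build a wall out of simpler ones.

**Lemma 2.** *Let the linear formula $\Psi$ agree with $P$ on the rational fans of full support in some family, and let $h$ be a wall of $P$. Then $\Psi$ contains an inequality whose coefficients $c_1,\dots,c_t$ satisfy*
$$c_1\eta_1+\dots+c_t\eta_t=\sigma h+\tau \tag{2}$$
*for some reals $\sigma\neq0$ and $\tau$ and some functions $\eta_j:Z\to\{0,\frac1g,1\}$. If $\Psi$ is unnested, the $\eta_j$ depend only on the inequality and the family.*

Inequality (1) yields a wall with three values, which is too many for weight $1$.

**Theorem 3.** *Let $\Psi$ be a linear formula all of whose inequalities have weight $1$, for example a PCTL\* formula.*

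1. *$\Psi$ and $\mathit{cls}(\Phi_0)$ differ on some rational fan.*
2. *If $\Psi$ is safe and implied by $\Phi_0$, then some safe flat formula is implied by $\Phi_0$ but not by $\Psi$.*

Consequently, in any decomposition of $\Phi_0$ into a safe and a live formula of PCTL or PCTL\*, the safe part can be strictly strengthened.

### 4.2 Budget Formulas

**Definition 5 (Budget formula).** A *budget formula* has the form
$$[\Diamond\beta]_{\ge1}\wedge\bigwedge_{a\in AP}[\Diamond a]_{\le1/2},$$
where $\beta$ is a propositional formula without negation.

The idea of the construction is that an exhausted budget acts as memory. Once a proposition has been seen with probability $\frac12$, it may recur only on the paths that have already seen it.

Let $AP$ consist of *marks* $e_i^0,e_i^1$ for $0\le i\le m$ and *resources* $a_1,\dots,a_d$. We identify sets of resources with vectors $y\in\{0,1\}^d$. For $b\in\{0,1\}$ and $z\in\{0,1\}^m$, put
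$$\mathit{code}(b,z)=\{e_0^b\}\cup\{e_i^{z_i\oplus b}\mid 1\le i\le m\}.$$
The codes are exactly the sets that contain one mark from each pair.

Let $\rho(z,y)$ be built by $\wedge$ and $\vee$ from constants, the literals $z_i$ and $\neg z_i$, and resources. Obtain $\rho^b$ by replacing each literal $z_i$ with $e_i^{1\oplus b}$ and each literal $\neg z_i$ with $e_i^b$. Define
$$\beta_\rho=(e_0^0\wedge\rho^0)\vee(e_0^1\wedge\rho^1),\qquad
B_\rho=[\Diamond\beta_\rho]_{\ge1}\wedge\bigwedge_{e\text{ a mark}}[\Diamond e]_{\le1/2}.$$
Then $\beta_\rho$ has no negation, and the label $\mathit{code}(b,z)\cup y$ satisfies $\beta_\rho$ iff $\rho(z,y)$ holds.

**Definition 6 (Presentation).** A PT *presents* a distribution $\mu$ on $\{0,1\}^m$ if, for some $k_0$:

- on every path, the propositions that ever occur form a set $\mathit{code}(b,z)$, and all of them occur by depth $k_0$;
- every mark occurs with probability $\frac12$;
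- $z$ has distribution $\mu$.

Every $\mu$ is presented by its *code fan*. This is the fan with $g=2$ in which the two states of $z$ are labelled $\mathit{code}(0,z)$ and $\mathit{code}(1,z)$.

**Lemma 3.** *Let $T$ present $\mu$, and let $q\in[0,1]^d$. Then $T\in\mathit{cls}\bigl(B_\rho\wedge\bigwedge_j[\Diamond a_j]_{\le q_j}\bigr)$ iff there is a random pair $(z,y)$ with $z\sim\mu$ such that $\rho(z,y)$ holds almost surely and $\mathbb E\,y\le q$.*

Let $\Phi_\rho$ be the budget formula $B_\rho\wedge\bigwedge_j[\Diamond a_j]_{\le1/2}$. For $Z\subseteq\{0,1\}^m$, we say that $\rho$ *offers* the pairs $(y_z,y'_z)_{z\in Z}$ if, for all $z\in Z$,
$$\rho(z,y)\iff y\ge y_z\ \text{ or }\ y\ge y'_z .$$
Given prices $\lambda\in\mathbb R^d$, call $z$ a *tie* if $\lambda\cdot y_z=\lambda\cdot y'_z$. Let $p_z$ be the midpoint of $y_z$ and $y'_z$ if $z$ is a tie, and the cheaper of the two otherwise.

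**Lemma 4.** *Let $\rho$ offer $(y_z,y_z')_{z\in Z}$, and let all entries of $\lambda$ be positive. Suppose that*

1. *the vectors $y_z-y'_z$ with $z$ a tie span $\lambda^\perp$;*
2. *$\sum_z\mu^*(z)\,p_z=\frac12\mathbf 1$ for some distribution $\mu^*$ with support $Z$;*
3. *the function $h(z)=\lambda\cdot p_z$ is not constant.*

*Then $h$ is a wall of $\mathit{cls}(\Phi_\rho)$ in the family of code fans over $Z$.*

### 4.3 Weight, Terms and Number of Inequalities

Suitable prices now give the lower bounds. In the size of a formula, each proposition counts as one symbol.

**Theorem 4.** *For all large $n$ there is a budget formula with at most $n$ atoms and size $O(n^2)$ for which the following holds. Every linear formula with integer coefficients that agrees with its closure on rational fans contains an inequality of weight at least $n^{(1/2-o(1))n}$.*

**Theorem 5.** *For every $r\ge1$ there is a budget formula with $10r+8$ atoms and size $O(r)$ for which the following holds. If a linear formula $\Psi$ agrees with its closure on rational fans, then*

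1. *$\Psi$ contains an inequality with at least $r/2$ terms;*
2. *if $\Psi$ is unnested, it contains at least $2^{r^2}$ distinct inequalities.*

Theorem 5 allows real coefficients. It shows that an unnested description of the closure can be more than exponentially larger than the formula, even if path conditions of any complexity are free of charge.

## 5 Closure versus Counterexamples

Disjunction lets an extension make one global choice before it treats the individual paths.

**Lemma 5.** *Let $\gamma(x,z,f)$ be a propositional formula in negation normal form in which the variables $f_i$ occur only positively, and let $\theta\in[0,1]$ be rational. One can compute in polynomial time a flat formula $\Gamma$ with the following property. A PT presenting $\mu$ lies in $\mathit{cls}(\Gamma)$ iff there are an assignment $\xi$ to $x$ and a random pair $(z,f)$ with $z\sim\mu$ such that $\gamma(\xi,z,f)$ holds almost surely and $\Pr(f_i=1)\le\theta$ for all $i$.*

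A distribution on $\{0,1\}^m$ can hold a truth assignment to exponentially many variables, and $\xi$ can point to a clause that this assignment violates. Comparing closures is therefore much harder than comparing formulas.

**Theorem 6.** *For flat formulas $\Phi$ and $\Psi$, deciding $\mathit{cls}(\Phi)\subseteq\mathit{cls}(\Psi)$ and deciding $\mathit{cls}(\Phi)=\mathit{cls}(\Psi)$ are coNEXPTIME-complete. Deciding whether $\Phi$ implies $\Psi$ is in coNP.*

A gap also arises for a given system. Call a finite MC *acyclic* if its only cycles are the self-loops of absorbing states.

**Theorem 7.** *Given an acyclic MC and a flat formula, deciding whether the MC has a finite counterexample to the formula is $\mathrm{coNP}^{\mathrm{PP}}$-complete.*

Whether the MC violates the formula can be decided in polynomial time [10]. Theorem 7 also applies to descriptions beyond linear formulas. Unless $\mathrm P=\mathrm{NP}^{\mathrm{PP}}$, no polynomial-time algorithm translates flat formulas into their closures in any language with polynomial-time model checking.

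## 6 Conclusions

The closure rules of [12] cannot be extended to conjunction within PCTL or PCTL\*, with or without fixed points. Weighted sums of probabilities suffice, and the table summarises their worst-case cost for $n$ atoms.

| Measure | Sufficient | Necessary | Lower bound applies to |
|---|---|---|---|
| Terms per inequality | $n$ | $\Omega(n)$ | all linear formulas |
| Weight | $n^{(n+1)/2}$ | $n^{(1/2-o(1))n}$ | linear formulas with integer coefficients |
| Number of inequalities | $3^{n^2}$ | $2^{\Omega(n^2)}$ | unnested linear formulas |

Three questions remain open: whether nesting can reduce the number of inequalities, what it costs to approximate the closure, and whether Theorem 6 holds without disjunction.

## A Proofs

**Proof of Theorem 1.** Fix $k$ and form the Minkowski sum
$$K_k=\sum_{\varnothing\ne O\subseteq\{0,1\}^n}\Pr\bigl(O(w_{\le k})=O\bigr)\cdot\operatorname{conv}O .$$
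We claim that the polytope $K_k$ is the set of vectors $(\Pr(\varphi_i))_i$ attained by the extensions of $T|k$. Consider a leaf of $T|k$ reached by the word $u$. In any extension, the expected outcome conditional on this leaf lies in $\operatorname{conv}O(u)$. Conversely, each point of $\operatorname{conv}O(u)$ is attained by attaching finitely many non-branching infinite paths to the leaf. The claim follows by averaging over the leaves.

So $T|k$ extends to a model of $\Phi$ iff $K_k$ meets $q+\mathbb R^n_{\ge0}$. The maximum of $\lambda\cdot x$ over $x\in K_k$ is $\mathbb E\,h_\lambda(w_{\le k})$. By the separation theorem, the two sets meet iff
$$\mathbb E\,h_\lambda(w_{\le k})\ge\lambda\cdot q \tag{3}$$
for all $\lambda\in\mathbb R^n_{\ge0}$.

The hyperplanes $v\cdot\lambda=0$ with $0\neq v\in\{-1,0,1\}^n$ cut $\mathbb R^n_{\ge0}$ into pointed polyhedral cones. Their extreme rays are spanned by members of $\Lambda_n$. The difference of any two outcomes lies in $\{-1,0,1\}^n$, so every map $\lambda\mapsto h_\lambda(u)$ is linear on each cone. It therefore suffices to require (3) for $\lambda\in\Lambda_n$.

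Finally, $h_\lambda(w_{\le k})$ is bounded and decreases to $h_\lambda(w)$. Hence (3) holds for all $k$ iff $\mathbb E\,h_\lambda(w)\ge\lambda\cdot q$. ∎

**Proof of Lemma 1.**

1. An until or weak until formula is met iff $\alpha\,\mathsf U\,\beta$ holds. It is failed iff $\alpha\,\mathsf W\,\beta$ does not hold. The case of $\mathsf X$ is immediate.
2. A met formula is true, a failed one is false, and an open one is true iff it is a weak until. Let $u$ contain all deciding positions of $w$. If $\varphi_i$ is met or failed in $w$, then $o_i(uw')=o_i(w)$ for every $w'$. If it is open, all letters of $u$ satisfy $\alpha\wedge\neg\beta$, so $o_i(uw')=o_i(w')$. Thus $O(u)$ is determined by the type of $w$, and it is the same for all such $u$.
3. Keep positions $0$ and $1$ and the deciding positions, and repeat the last letter kept. Each deciding letter of an until or weak until is still preceded only by letters satisfying its $\alpha\wedge\neg\beta$. Open formulas remain open. ∎

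**Proof of Theorem 2.** Each $\lambda\in\Lambda_n$ is determined by $n-1$ independent rows over $\{-1,0,1\}$, so $|\Lambda_n|\le3^{n(n-1)}$. By Cramer's rule, the vector of signed maximal minors of these rows is a non-zero integer multiple of $\lambda$. Hadamard's inequality gives $\lambda_i\le n^{(n-1)/2}$, and hence $\sum_i\lambda_i\le n^{(n+1)/2}$.

Write the formula as a disjunction of at most $2^n$ conjunctions $\bigwedge_i[\varphi_i]_{\ge q_i}$, with $q_i=0$ for absent atoms. Closure distributes over the disjunction. Theorem 1 then yields at most $2^n3^{n(n-1)}\le3^{n^2}$ conditions.

For each $\lambda$ and each type, choose a maximiser of $\lambda\cdot o$ in the set $O(w)$ belonging to that type. Let $\psi_{\lambda,i}$ be the set of words whose chosen maximiser has $i$-th entry $1$. Then $\mathbb E\,h_\lambda=\sum_i\lambda_i\Pr(\psi_{\lambda,i})$, and $\psi_{\lambda,i}$ has the required form by Lemma 1. ∎

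**Proof of Lemma 2.** All fans of full support in the family have the same states and paths. Take an inequality of $\Psi$, and interpret the formulas to which it refers by arbitrary sets of states. At an absorbing state, the truth of the inequality does not depend on $\mu$. At the initial state, $\Pr(\psi_j)=\eta_j\cdot\mu$, where $\eta_j(z)$ is the fraction of the $g$ paths through states of $z$ that satisfy $\psi_j$. The inequality thus becomes a condition $c\cdot\mu\bowtie q$ with $c=\sum_jc_j\eta_j$.

Ranging over all inequalities and interpretations gives finitely many conditions. If $\mu$ and $\mu'$ satisfy the same conditions, every operator in $\Psi$ acts on sets of states in the same way in $F_\mu$ and $F_{\mu'}$. By structural induction, all subformulas, including fixed points, then denote the same sets. If $\Psi$ is unnested, the labelling fixes the interpretation, so one condition per inequality suffices.

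Let $\mu^*$ witness that $h$ is a wall. Let $H$ be the hyperplane $h\cdot\mu=h\cdot\mu^*$ in the affine space $\sum_z\mu(z)=1$. Conditions with constant $c$ do not depend on $\mu$, and every other condition has a boundary hyperplane in this space.

Suppose that none of these hyperplanes equals $H$. Then $H$ has points arbitrarily close to $\mu^*$ that lie on none of them. The truth of $\Psi$ is constant in a neighbourhood of such a point. This neighbourhood contains rational points on both sides of $H$, which contradicts the agreement of $\Psi$ with $P$.

So for some condition, the affine functions $c\cdot\mu-q$ and $h\cdot\mu-h\cdot\mu^*$ have the same zero set, and are therefore proportional. Evaluating them at the point masses gives (2). ∎

**Proof of Theorem 3.**

1. Use the family with $g=1$ and one state for each label $A\subseteq\{a,b,c\}$. On this family, (1) reads $h\cdot\mu\le\frac12$ with $h(A)=\max(|A|-1,0)$. Let $\mu^*$ give $\frac3{10}$ to $\varnothing$ and $\frac1{10}$ to every other label. Then $h\cdot\mu^*=\frac12$, while each proposition has probability $\frac25<\frac12$. By Example 1, $h$ is a wall of $\mathit{cls}(\Phi_0)$. It takes three values, whereas for weight $1$ the left side of (2) takes at most two. By Lemma 2, $\Psi$ and $\mathit{cls}(\Phi_0)$ differ on a rational fan $F$ of full support.

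2. The assumptions give $\mathit{cls}(\Phi_0)\subseteq\Psi$, so $F$ satisfies $\Psi$ and lies outside the closure. If $F$ violates one of the three upper bounds of $\Phi_0$, take that bound. Otherwise let $\alpha_i$ say that at least $i$ of $a,b,c$ hold. In $F$, the probabilities of $\mathsf X\alpha_2$ and $\mathsf X\alpha_3$ are positive, and their sum exceeds $\frac12$. Hence $F$ violates
$$[\mathsf X\alpha_2]_{\le s}\vee[\mathsf X\alpha_3]_{\le1/2-s}$$
for some rational $s\in(0,\frac12)$. This formula follows from (1), and it is safe because it depends only on $T|1$. ∎

**Proof of Lemma 3.**

($\Rightarrow$) Extend $T|k_0$ to a model $T'$. Each path of $T'$ has acquired a set $\mathit{code}(b,z)$ by depth $k_0$, and each mark has occurred with probability $\frac12$ by then. Every node has positive probability. Hence no path of $T'$ carries a mark outside its code, as this would exceed the budget of that mark.

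Almost every path reaches a node satisfying $\beta_\rho$. Let $y$ be the set of resources at the first such node. The label of this node is contained in $\mathit{code}(b,z)\cup y$. Since $\beta_\rho$ is monotone, $\rho(z,y)$ holds. Moreover, $\mathbb E\,y_j\le\Pr(\Diamond a_j)\le q_j$.

($\Leftarrow$) It suffices to extend $T|k$ for $k\ge k_0$. Give each leaf whose branch has the set $\mathit{code}(b,z)$ children labelled $\mathit{code}(b,z)\cup y$, where $y$ is drawn from its conditional distribution given $z$. Repeat these labels forever. Then $\beta_\rho$ is reached surely, each mark still has probability $\frac12$, and $\Pr(\Diamond a_j)=\mathbb E\,y_j\le q_j$. ∎

**Proof of Lemma 4.** Note that $h\cdot\mu^*=\lambda\cdot\frac12\mathbf 1$. If $F_\mu\in\mathit{cls}(\Phi_\rho)$, take $(z,y)$ from Lemma 3. As $\lambda$ is positive, $\lambda\cdot y\ge h(z)$ almost surely. Hence $h\cdot\mu\le\lambda\cdot\mathbb E\,y\le h\cdot\mu^*$.

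Conversely, let $h\cdot\mu\le h\cdot\mu^*$ and put $\delta=\frac12\mathbf 1-\sum_z\mu(z)p_z$. Then $\lambda\cdot\delta\ge0$. By assumption 1 we can write
$$\delta=t\lambda+\sum_{z\text{ a tie}}s_z\,(y_z-y'_z),$$
where $t\ge0$ and the $s_z$ are fixed linear functions of $\delta$. By assumption 2, $\delta\to0$ as $\mu\to\mu^*$. Since $\mu^*$ has full support, $|s_z|\le\mu(z)/2$ for all $\mu$ close enough to $\mu^*$.

If $z$ is a tie, let $y=y_z$ with probability $\frac12+s_z/\mu(z)$, and $y=y_z'$ otherwise. If $z$ is not a tie, let $y=p_z$. Then $\rho(z,y)$ holds, and $\mathbb E\,y=\frac12\mathbf 1-t\lambda\le\frac12\mathbf 1$. Lemma 3 gives $F_\mu\in\mathit{cls}(\Phi_\rho)$. ∎

**Proof of Theorem 4.** Let $\chi(r)$ be the largest absolute value of an entry of $A^{-1}$, over all invertible $r\times r$ matrices $A$ with entries in $\{0,1\}$. Alon and Vũ [1] proved that $\chi(r)=r^{(1/2+o(1))r}$.

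Take $A$ such that this value is attained in column $j$ of $A^{-1}$. The kernel of $(A\mid-\varepsilon_j)$ is spanned by the vector $(A^{-1}\varepsilon_j,1)$. Delete the columns at which this vector vanishes, and negate those at which it is negative. The result is a matrix $V$ over $\{-1,0,1\}$ with $r$ rows and $d\le r+1$ columns. Its kernel is spanned by a positive vector $\lambda$ with $\lambda_d=1$ and $\lambda_i=\chi(r)$ for some $i$.

List the following $2r+6$ pairs, allowing repetitions:

- $(v^+,v^-)$ for each row $v$ of $V$, where $v^+$ and $v^-$ are its positive and negative parts;
- $(0,0)$, $(\varepsilon_d,\varepsilon_d)$ and $(\varepsilon_i,\varepsilon_i)$;
- $(\mathbf 1-y,\mathbf 1-y')$ for each pair $(y,y')$ above.

Index the list by a set $Z\subseteq\{0,1\}^m$ with $m=\lceil\log_2(2r+6)\rceil$. A disjunction over $Z$ gives a formula $\rho$ of size $O(r^2)$ that offers these pairs. The formula $\Phi_\rho$ has $1+2(m+1)+d\le r+O(\log r)$ atoms, so we may take $r=n-O(\log n)$.

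Every $z$ is a tie, and the rows of $V$ span $\lambda^\perp$. Because of the complementary pairs, the uniform distribution satisfies assumption 2 of Lemma 4. So $h$ is a wall, and its values include $0$, $1$ and $\chi(r)$.

Apply Lemma 2, and let $c=\sigma h+\tau$ be the function in (2). The coefficients are integers and $g=2$, so the values of $c$ are multiples of $\frac12$. Comparing points with $h=0$ and $h=1$ gives $|\sigma|\ge\frac12$. Any two values of $c$ differ by at most $\sum_j|c_j|$. Comparing points with $h=0$ and $h=\chi(r)$ therefore gives
$$\sum_j|c_j|\ge\chi(r)/2\ge n^{(1/2-o(1))n}.\qquad∎$$

**Proof of Theorem 5.** Let $d=2r+1$, $m=2d$ and $Z=\{0,1\}^m$. Write $z=(v,v')$ with $v,v'\in\{0,1\}^d$. The formula
$$\rho=\bigwedge_j(\neg v_j\vee a_j)\ \vee\ \bigwedge_j(\neg v'_j\vee a_j)$$
offers the pair $(v,v')$ at $z$. The formula $\Phi_\rho$ has size $O(r)$ and $1+2(m+1)+d=10r+8$ atoms.

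Consider the $2^{r^2}$ price vectors
$$\lambda=(1,\ 2^0,2^1,\dots,2^{r-1},\ l_1,\dots,l_r),\qquad l_1,\dots,l_r\in\{1,\dots,2^r\}.$$
Each entry after the first is a sum of entries at distinct earlier positions. This gives $d-1$ ties of the form $(\varepsilon_j,\sum_{i\in I_j}\varepsilon_i)$ with $I_j\subseteq\{1,\dots,j-1\}$. Their differences form a triangular system, so they span $\lambda^\perp$.

Let $\bar p\in[0,1]^d$ be the uniform average of the $p_z$. Choose a distribution $\nu$ on the pairs $(v,v)$ under which $v$ has mean $\mathbf 1-\bar p$. The average of $\nu$ and the uniform distribution on $Z$ satisfies assumption 2 of Lemma 4. So each $\lambda$ yields a wall $h^\lambda$, and $h^\lambda(v,v)=\lambda\cdot v$.

1. The wall $h^\lambda$ takes at least $2^r$ values, while the left side of (2) takes at most $3^t$. Hence $t\ge r/2$.
2. Every $h^\lambda$ is $0$ at $(0,0)$ and $1$ at $(\varepsilon_1,\varepsilon_1)$, and its values at the pairs $(\varepsilon_j,\varepsilon_j)$ determine $\lambda$. A given function is therefore of the form $\sigma h^\lambda+\tau$ with $\sigma\ne0$ for at most one $\lambda$. By the last assertion of Lemma 2, distinct $\lambda$ require distinct inequalities. ∎

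**Proof of Lemma 5.** Take as resources the $f_i$ and two propositions $x_j^0,x_j^1$ for each $x_j$. Obtain $\rho$ from $\gamma$ by replacing each literal $x_j$ with $x_j^1$ and each literal $\neg x_j$ with $x_j^0$. Put
$$\Gamma=B_\rho\wedge\bigwedge_i[\Diamond f_i]_{\le\theta}\wedge\bigwedge_j\bigl([\Diamond x_j^0]_{\le0}\vee[\Diamond x_j^1]_{\le0}\bigr).$$
By distributivity, $\Gamma$ is equivalent to a disjunction, over all $\xi$, of formulas as in Lemma 3. In the disjunct for $\xi$, the resource $x_j^{1-\xi_j}$ has budget $0$ and the resource $x_j^{\xi_j}$ has budget $1$. The former is almost surely absent from $y$. By monotonicity, the latter may be assumed present. For such $y$, the formula $\rho(z,y)$ is equivalent to $\gamma(\xi,z,f)$. The claim follows from Lemma 3, since closure distributes over disjunction. ∎

**Proof of Theorem 6.** Let $n$ count the atoms of both formulas, and take types with respect to all of them.

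*Implication.* Suppose that a PT satisfies $\Phi$ but not $\Psi$. By Carathéodory's theorem and Lemma 1, its vector of probabilities is a convex combination of the outcomes of $n+1$ short words with a common first letter. Every such combination is realised by a PT. So it suffices to guess the words and the truth values of the atoms, and to solve a linear system for the weights.

*Upper bound for closures.* We have $\mathit{cls}(\Phi)\not\subseteq\mathit{cls}(\Psi)$ iff some model of $\Phi$ lies outside $\mathit{cls}(\Psi)$. Put both formulas in disjunctive normal form. Guess the label of the root and a disjunct of $\Phi$. For each of the at most $2^n$ disjuncts of $\Psi$, guess an inequality of Theorem 1 that is to be violated.

These guesses give exponentially many linear constraints, some of them strict, on the probabilities of the at most $3^n$ types. By Lemma 1, the types that are realisable with the guessed first letter, and their sets $O(w)$, can be computed in exponential time. Every distribution on these types is realised by a PT. Linear programming therefore completes a NEXPTIME test for non-inclusion. Equality amounts to two inclusions.

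*Lower bound.* Succinct 3SAT is NEXPTIME-complete [17, Ch. 20]. An instance is a circuit that maps the index of a clause to its three literals. We code literals by $m$-bit strings, so there are $M=2^{m-1}$ variables. Add the clause $v\vee\neg v\vee\neg v$ for every variable $v$.

Using auxiliary variables for the inputs and gates of the circuit, construct a propositional formula $\kappa(x)$ of polynomial size with the following property. The variables $x$ include three $m$-bit blocks $\ell_1,\ell_2,\ell_3$, and the values of $(\ell_1,\ell_2,\ell_3)$ in the satisfying assignments of $\kappa$ are exactly the clauses. Apply Lemma 5 to the negation normal form of
$$\gamma=\kappa(x)\wedge\bigwedge_{i=1}^3(f_i\vee z\ne\ell_i),\qquad\text{with }\theta=\frac1{M+1}.$$
Call a literal *heavy* if its $\mu$-probability exceeds $\theta$. For a fixed clause, the best choice is to set $f_i=1$ exactly when $z=\ell_i$. Hence a PT presenting $\mu$ lies outside $\mathit{cls}(\Gamma)$ iff every clause contains a heavy literal.

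Such a $\mu$ exists iff the instance is satisfiable. Given a satisfying assignment, take the uniform distribution on its $M$ true literals. Conversely, at most $M$ literals can be heavy, and the added clauses require a heavy literal for each variable. So the heavy literals form an assignment, and this assignment satisfies every clause.

Finally, let $\alpha$ say that exactly one mark of each pair holds, and put
$$S=[\mathsf X\alpha]_{\ge1}\wedge\bigwedge_{e\text{ a mark}}[\Diamond e]_{\le1/2}\wedge\bigwedge_{a\text{ a resource}}[\Diamond a]_{\le0}.$$
In a model of $S$, each mark has probability exactly $\frac12$ at depth $1$. No path can therefore carry a mark other than those of its node at depth $1$. So every model of $S$ presents some distribution. Conversely, every code fan satisfies $S$.

It follows that the instance is unsatisfiable iff $S\subseteq\mathit{cls}(\Gamma)$. This is equivalent both to $\mathit{cls}(S)\subseteq\mathit{cls}(\Gamma)$ and to $\mathit{cls}(S\vee\Gamma)=\mathit{cls}(\Gamma)$. ∎

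**Proof of Theorem 7.** We show that membership in the closure is $\mathrm{NP}^{\mathrm{PP}}$-complete.

*Lower bound.* E-MAJSAT asks, for a propositional formula $\kappa(x,z)$, whether some $\xi$ makes $\kappa(\xi,z)$ true for more than half of all $z\in\{0,1\}^m$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [13].

Let $D$ consist of an initial state labelled $\varnothing$, followed by layers $0,\dots,m$. Layer $i$ has two states, labelled $\{e_i^0\}$ and $\{e_i^1\}$. Each is entered with probability $\frac12$ from every state of the preceding stage, and the last layer is absorbing. Then $D$ is acyclic and presents the uniform distribution. Apply Lemma 5 to the negation normal form of $f\vee\kappa(x,z)$, with $\theta=\frac12-2^{-m}$. We obtain $D\in\mathit{cls}(\Gamma)$ iff the instance is positive.

*Upper bound.* Let the MC have $k$ states. On each of its paths, all deciding positions are at most $k$. By Lemma 1, the polytopes in the proof of Theorem 1 equal $K_k$ from depth $k$ on. So the MC lies in the closure iff, for the threshold vector $q$ of some disjunct, a convex combination of $n+1$ vertices of $K_k$ is at least $q$.

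Consider the open cones into which the hyperplanes $v\cdot\lambda=0$, with $0\ne v\in\{-1,0,1\}^n$, cut $\mathbb R^n$. For $\lambda$ in such a cone, every $O(u)$ has a unique maximiser $o_\lambda(u)$ of $\lambda\cdot o$, and it depends only on the cone. The vertices of $K_k$ are the points $\mathbb E\,o_\lambda(w_{\le k})$. Each cone contains an integer vector of polynomial bit length: take the sum of generators of $n$ independent extreme rays, bounded as in the proof of Theorem 2.

Guess the disjunct and $n+1$ such vectors $\lambda$. To define $o_\lambda$ for every guess, break ties lexicographically; the resulting points still lie in $K_k$. By Lemma 1, membership in $O(u)$ is witnessed by a short continuation. So $o_\lambda(u)$ is computable in polynomial time with an NP oracle.

Let $Q$ be a common denominator of the transition probabilities, and sample a path by a uniform string in $\{1,\dots,Q\}^k$. Each coordinate of $Q^k\,\mathbb E\,o_\lambda(w_{\le k})$ then counts the strings that satisfy a predicate in $\mathrm P^{\mathrm{NP}}$. Toda and Watanabe [20] showed that counting functions of predicates in the polynomial hierarchy are computable in polynomial time with a #P oracle, and hence with a PP oracle. Once the $n+1$ points have been computed, a linear program decides whether a convex combination of them is at least $q$. ∎
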